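# Slowing Down as the Queue Grows: Service Thresholds Can Fail under Control Vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the M/M/1 queue with control vacations of Kanavetas, Koopmans and Spieksma, in the case where the server falls back on the slower of its two rates while the sensor is broken. Their policies use one queue length threshold for the service rate and another for immediate repair. We ask whether these thresholds survive when service and repairs are optimised jointly for the average cost. The repair threshold does: whenever control can reduce the cost at all, some optimal policy repairs immediately exactly above a threshold. The service threshold need not. For linear and for quadratic holding costs there are parameters for which no threshold service rule reduces the average cost, whatever the repair schedule, while a rule that returns to the slow rate at one larger queue length does. At any stable load, suitable convex holding costs and parameters force the optimal rule to slow down any prescribed number of times.

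## 1 Introduction

In classical service rate control of the M/M/1 queue, a longer queue never calls for slower service. This goes back to Crabill [4] and Lippman [11]. For the average cost it requires only a non-decreasing holding cost (Stidham and Weber [14], George and Harrison [6]). It persists under Markov modulated arrivals [10], and also when control is available for just one exponentially distributed period (Kanavetas et al. [8]).

In [9], Kanavetas et al. allow control to be bought back. A sensor enables a choice between two rates, and whenever it breaks a costly repair is scheduled. They keep the service threshold of [8] and add a second threshold that decides whether the repair is immediate. They show that such policies reduce the average cost when a repair costs less than the value $c_r^*$ of one control period started in equilibrium. They do not optimise service and repairs jointly.

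We ask which of the two thresholds is a property of the joint optimum. With the slower rate as baseline, the answers are as follows.

- If any cost reduction is possible, some optimal policy repairs immediately exactly above a threshold. If moreover the repair cost per unit of sensor working time is at most the holding cost of one customer, its service rule can be taken to be a threshold rule (Theorem 3.1).
- For linear and for quadratic holding costs, there are parameters for which threshold service rules save nothing and a non-monotone rule saves a positive amount (Theorem 4.1).
- Over convex holding costs, the number of switches of the optimal service rule is unbounded. This holds at every stable load, and already for repair costs below $c_r^*$ (Theorem 5.1).

The reason is that two plans compete. One serves quickly down to a short queue and then takes a long vacation. The other leaves more customers to the cheap rate and repairs early. Each plan has its own best queue length. The server is slow at both of these and fast in between.

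Scheduling a repair resembles scheduling a costly observation, for which we refer to [2, 7, 12]. For a queue that only drains between observations, Chadaga and Modiano [3] obtain monotone observation delays. The closest counterexamples we know are the computed ones of Sayedana and Mahajan [13], where a transmitter that also manages a battery has an optimal policy that is not monotone in the queue length. In our examples there is no second resource, and the optimal action during control depends on the queue length alone.

### Problem description

Customers arrive at Poisson rate $\lambda$, and service times are exponential. While the sensor works, the server chooses between the rates $\mu_1<\mu_2$, at cost rates $0$ and $c_{\mu_2}>0$. The sensor breaks at rate $\beta>0$. At that moment a delay in $[0,\infty]$ is chosen, after which the sensor is repaired at cost $c_r>0$. In the meantime the baseline rate $\mu$ is used. **Throughout, $\mu=\mu_1>\lambda$.** With $i$ customers present, holding costs accrue at rate $h(i)$.

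**Assumption 1.1.** As in [9], $h$ is non-decreasing, convex and non-constant, with $h(0)=0$. It belongs to the class $\mathcal F$ of functions that are $O(z^i)$ for every $z>1$.

We write
$$\rho=\lambda/\mu,\qquad \nu=\mu_2-\mu_1,\qquad \theta=c_{\mu_2}/\nu .$$
Let $Y$ have the baseline stationary distribution $\pi_\mu(i)=(1-\rho)\rho^i$. The baseline average cost is $g_\mu=\mathbb E h(Y)$.

Let $X(t)$ be the queue length, $a(t)$ the service rate, and $S(t)$ the indicator that the sensor works. The system starts empty with a working sensor. Policies may depend on the whole history, but each delay is fixed at the breakdown. If $C(t)$ is the expected cost up to time $t$ under a policy $\phi$, its average cost is $g^\phi=\limsup_{t\to\infty}C(t)/t$. We call $\phi$ *profitable* if $g^\phi<g_\mu$.

A policy has *service rule* $\phi_c:\mathbb N_0\to\{\mu_1,\mu_2\}$ if $a(t)=\phi_c(X(t))$ whenever $S(t)=1$. It is *stationary* if, in addition, the delay is a function $\phi_t$ of the queue length at the breakdown. A *threshold rule* uses $\mu_2$ exactly for $i>L$, for some $L\in\{-1,0,1,\dots,\infty\}$.

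Section 2 gives a way to compare policies with the baseline. Section 3 derives the optimality equation and the repair threshold. Sections 4 and 5 contain the two constructions, and Section 6 discusses their scope.

## 2 Comparing policies with the baseline

Put $\nabla f(i)=f(i)-f(i-1)$ for $i\ge1$, and $\nabla f(0)=0$. The baseline queue has generator
$$Qf(i)=\lambda\nabla f(i+1)-\mu\nabla f(i)$$
and semigroup $P_t$. Using rate $\mu_2$ adds $-\nu\nabla f$ to the generator.

Let $A(t)$ be the number of arrivals minus the number of potential baseline services. The baseline queue started in $i$ equals
$$\max\{i+A(t),\,X^0(t)\},\tag{2.1}$$
where the copy $X^0$ started empty increases stochastically to $Y$. Hence $P_t$ preserves monotonicity, and the queue is stochastically smaller than $i+Y$ at all times. The last bound holds under every policy, since faster service only removes customers. In particular, $f(X(t))$ is bounded in $L^2$, uniformly in $t$, for every $f\in\mathcal F$.

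Define
$$\delta(i)=\frac{\mathbb E h(i+Y)-g_\mu}{\mu-\lambda},\qquad H(i)=\sum_{j\le i}\delta(j).$$
Then $\delta$ is non-decreasing, $\delta(0)=0$, $H\in\mathcal F$ and $QH=g_\mu-h$.

With a test function $u\in\mathcal F$ and a number $G\ge0$ we associate
$$V=H-u,\qquad y=\nabla V=\delta-\nabla u,\qquad g=g_\mu-G,\qquad b=Qu-G=g-h-QV,$$
$$m(i)=\sup_{t\ge0}\int_0^tP_sb(i)\,ds=\sup_{t\ge0}\{P_tu(i)-u(i)-Gt\},$$
$$\Gamma(i,a)=b(i)+\mathbf 1_{\{a=\mu_2\}}\,\nu\,(y(i)-\theta)+\beta\,(m(i)-c_r).$$
Note that $0\le m\in\mathcal F$. One may think of $m(i)$ as the gain from the best vacation starting at queue length $i$.

**Lemma 2.1.**

(a) Every policy satisfies
$$g-g^\phi\le\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^tS(s)\,\Gamma(X(s),a(s))\,ds .$$

(b) If $\phi$ is stationary with delays at most $\bar T<\infty$, then equality holds after replacing $m(i)$ in $\Gamma$ by $m^\phi(i)=\int_0^{\phi_t(i)}P_sb(i)\,ds$. Moreover, $\mathbb E\int_0^tS(s)\,ds\ge t/(1+\beta\bar T)$.

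*Proof.* The cost rate plus the drift of $V$ equals $g-b-\mathbf 1_{\{a=\mu_2\}}\nu(y-\theta)$. With $N(t)$ the number of repairs, Dynkin's formula gives
$$gt-C(t)=\mathbb E\int_0^t\Big[b(X(s))+\mathbf 1_{\{a(s)=\mu_2\}}\nu\,(y(X(s))-\theta)\Big]ds-c_r\,\mathbb EN(t)+O(1).$$
Consider a vacation starting at time $\tau\le t$. Its length, truncated at time $t$, is known at $\tau$. Its conditional contribution to the integral is therefore at most $m(X(\tau))$. Breakdowns have intensity $\beta S(s)$, and their number differs from $N(t)$ by at most one. This proves (a).

In (b), a vacation contributes exactly $m^\phi(X(\tau))$ unless it is truncated. Truncation requires $\tau>t-\bar T$, so its expected effect is $O(1)$. Finally, the expected vacation time up to $t$ is at most $\bar T\beta\,\mathbb E\int_0^tS(s)\,ds$. ∎

**Lemma 2.2.** If $b\le0$ on $(k,\infty)$, then $m$ is non-increasing on $[k,\infty)$, and hence bounded. If in addition $b(i)\to-\infty$, then $m(i)=0$ for all large $i$.

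*Proof.* Start the baseline queue in $i>k$, and let $\tau$ be the hitting time of $i-1$. By the strong Markov property,
$$\int_0^tP_sb(i)\,ds\le\mathbb E\int_0^{t\wedge\tau}b(X(s))\,ds+m(i-1)\,\mathbb P(\tau\le t).$$
This gives $m(i)\le m(i-1)$. Since $\mathbb P(\tau\le t)\le\mu\,\mathbb E(t\wedge\tau)$, the right side is non-positive once $b\le-\mu\sup m$ on $[i,\infty)$. ∎

## 3 The repair threshold

We first solve the optimality equation. The slack $\eta$ below covers the case in which it is best never to repair.

**Proposition 3.1.** There exist $G,\eta\ge0$ with $G\eta=0$, and $u$ with $u(0)=0$ and $0\le\nabla u\le\delta$, such that $\max_a\Gamma(i,a)=-\eta$ for all $i$.

*Proof.* The set $\mathcal K=\{u:u(0)=0,\ 0\le\nabla u\le\delta\}$ is convex and compact in the product topology. Each $m(i)$ is jointly continuous in $(u,G)\in\mathcal K\times[0,\infty)$. Indeed, domination by $i+Y$ makes $P_tu(i)$ continuous in $u$ uniformly in $t$, while in $G$ the function $m(i)$ is finite, convex, non-increasing and lower semicontinuous.

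The quantity $\max_a\Gamma(0,a)$ decreases in $G$ with slope at most $-1$. Let $G(u)$ be the smallest $G\ge0$ for which it is non-positive. Then $G(u)$ is continuous. Using $G=G(u)$ and $\kappa=1/(\lambda+\mu_2+\beta)$, define
$$\mathcal Tu=u+\kappa\max_a\Gamma(\cdot,a).$$
We claim that $0\le\nabla\mathcal Tu\le\delta$.

For each $t$, both $P_tu$ and
$$H-P_tu=P_tV+\int_0^tP_s(h-g_\mu)\,ds$$
are non-decreasing. Hence $w=u+m$ satisfies $0\le\nabla w\le\delta$. With $e=\nabla u$ and $i\ge1$,
$$\begin{aligned}\nabla\mathcal Tu(i)=e(i)+\kappa\Big[&\lambda\nabla e(i+1)-\mu\nabla e(i)+\beta(\nabla w(i)-e(i))\\&+\nu(\delta(i)-e(i)-\theta)^+-\nu(\delta(i-1)-e(i-1)-\theta)^+\Big].\end{aligned}$$
This expression is non-decreasing in each of $e(i-1),e(i),e(i+1)$ and $\nabla w(i)$. It is non-negative at $e=\nabla w=0$, and equals $\delta(i)-\kappa\nabla h(i)$ at $e=\nabla w=\delta$. The claim follows.

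By the Schauder–Tychonoff theorem, $u\mapsto\mathcal Tu-\mathcal Tu(0)$ has a fixed point in $\mathcal K$. At this point $\max_a\Gamma(i,a)$ is a constant $-\eta$. The definition of $G(u)$ gives $\eta\ge0$ and $G\eta=0$. ∎

For such a solution put $F=c_r-m$ and $\psi=\nu(y-\theta)^+$. Then
$$\beta F=b+\psi+\eta,\qquad F\le c_r,\qquad 0\le y\le\delta.\tag{3.1}$$
The definition of $b$ reads
$$h(i)-g=\mu y(i)-\lambda y(i+1)-b(i).\tag{3.2}$$

**Theorem 3.1.** Suppose that some policy is profitable. Then there are $\ell\in\mathbb N_0$ and a stationary optimal policy such that:

- for $i\le\ell$, the delay is positive and finite;
- for $i>\ell$, the delay is zero and rate $\mu_2$ is used.

If $\beta c_r\le h(1)$, its service rule can be taken to be a threshold rule.

*Proof.* Take the solution of Proposition 3.1. By Lemma 2.1(a), $g^\phi\ge g$ for all $\phi$. Hence $G>0$ and $\eta=0$, and the rest of the proof uses only this. Put $\tilde h=h+\beta F$ and $\theta_r=\theta+\beta c_r/\nu$. By (3.1),
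$$b(i)>0\ \Longrightarrow\ y(i)<\theta_r,\qquad\qquad m(i)=0\ \Longrightarrow\ y(i)\ge\theta_r.\tag{3.3}$$
For the second implication, note that $m(i)=0$ forces $b(i)\le0$ and $F(i)=c_r$.

*Step 1: if $\tilde h$ is non-decreasing on $[k,\infty)$, then so is $y$.* This is the classical monotonicity property (cf. [6, 14]), applied to $\tilde h$. By (3.1) and (3.2),
$$\lambda y(i+1)=\mu y(i)+\psi(i)+g-\tilde h(i).\tag{3.4}$$
If $\nabla y(i+1)<0$ for some $i\ge k$, then (3.4) gives $\nabla y(i+2)\le\rho^{-1}\nabla y(i+1)$. Iterating contradicts $y\ge0$.

*Step 2: the last state with $b>0$.* If $b(i)>0$, then (3.2) and (3.3) give $h(i)<g+\mu\theta_r$. So there are finitely many such states. There is at least one, since otherwise $m\equiv0$, which contradicts (3.3) at $i=0$. Let $k$ be the largest.

By Lemma 2.2, $m$ is non-increasing on $[k,\infty)$. Hence $\tilde h$ and $y$ are non-decreasing there. Since $y(k)<\theta_r$, equation (3.2) yields
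$$h(k)-g<(\mu-\lambda)y(k)<(\mu-\lambda)\theta_r .$$

*Step 3: $m>0$ on $[0,k]$.* By (3.3) it suffices to show that $y<\theta_r$ on $[0,k]$. Otherwise there is an $i<k$ with $y(i)\ge\theta_r>y(i+1)$. Then $b(i)\le0$, and (3.2) gives
$$h(i)-g>(\mu-\lambda)\theta_r>h(k)-g .$$
This contradicts the monotonicity of $h$.

*Step 4: the policy.* As $m$ is bounded, $\tilde h\to\infty$. So $y\to\infty$ by (3.4), and $b\le\beta c_r-\psi\to-\infty$. Lemma 2.2 and Steps 2 and 3 show that $\{i:m(i)=0\}=\{i:i>\ell\}$ for some finite $\ell\ge k$.

Use $\mu_2$ exactly when $y(i)>\theta$. By (3.3) this includes all $i>\ell$. Use delay zero for $i>\ell$. For $i\le\ell$, use a delay attaining $m(i)$, which exists because $G>0$ and is positive because $m(i)>0$. By Lemma 2.1(b), this policy has average cost $g$, so it is optimal.

*Step 5: the case $\beta c_r\le h(1)$.* Let $i$ maximise $m$, and let $T>0$ attain $m(i)$, so that $P_Tb(i)=0$. The function $f=\int_0^TP_sb\,ds$ is at most $m$ and equals $m$ at $i$, so it is maximal at $i$. Hence
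$$0\ge Qf(i)=P_Tb(i)-b(i)=-b(i).$$
By (3.1), $F(i)\ge0$, and therefore $0\le F\le c_r$ everywhere. Convexity of $h$ now gives $\nabla\tilde h\ge h(1)-\beta c_r\ge0$. By Step 1, $y$ is non-decreasing, so the service rule is a threshold rule. ∎

## 4 Linear and quadratic holding costs

We work in heavy traffic, with a short-lived sensor and a very large $\mu_2$. A control period then acts as an inspection at which customers can be removed at price $\theta$ each. We raise this price until an early repair, from a somewhat longer queue, just beats a long vacation. We first locate that price for the limiting diffusion.

### 4.1 Reflected Brownian motion

Let $R_t$ be the semigroup of Brownian motion with drift $-1$ and variance $2$, reflected at $0$. Put $R_\infty f=\int_0^\infty f(x)e^{-x}dx$. Fix $p\in\{1,2\}$, and let $f_1(x)=x$ and $f_2(x)=x^2+2x$. For $k\in[0,2]$ define
$$U_k(x)=\int_0^x(f_p(z)-f_p(k))^+dz,\qquad \Psi_k(x,t)=R_tU_k(x)-U_k(x)-R_\infty U_k .$$
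We consider $\Psi_k$ on the compact set $\mathcal R=[0,4]\times[0,\infty]$. By the Brownian version of (2.1), it is jointly continuous in $(k,x,t)$.

**Proposition 4.1.** There exist $0<k<x_1<2$, $x_2\in(x_1,4]$, $t_1\in(0,\infty)$, and a continuous $\chi\ge0$ with compact support in $(0,x_1)$, such that:

1. $\Psi_k\le0$ on $[0,x_1]\times[0,\infty]$;
2. $\Psi_k(x,t)+\chi(x)-R_t\chi(x)\le0$ on $\mathcal R$;
3. $\omega:=\Psi_k(x_2,t_1)>0$.

*Proof. Step 1: large times.* We show that for every $\bar x\in(0,2)$ there is a $t_0<\infty$ with
$$\Psi_k(x,t)\le-U_k(x)\qquad\text{for } x\le\bar x,\ t\in[t_0,\infty],\ k\in[0,2].\tag{4.1}$$
The special role of twice the stationary mean is known for the first moment of this process [1].

Differentiating (2.1) in the starting point gives
$$(R_tU_k)'(z)=\int_0^\infty U_k'(w)\,q_t(z,w)\,dw,\tag{4.2}$$
where
$$q_t(z,w)=(4\pi t)^{-1/2}e^{-t/4+(z-w)/2-(z-w)^2/(4t)}\big(1-e^{-zw/t}\big)$$
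is the density of the motion killed at $0$. Since $R_\infty R_t=R_\infty$,
$$R_tU_k(\bar x)-R_\infty U_k=\int_0^\infty(R_tU_k)'(z)\big(\mathbf 1_{\{z\le\bar x\}}-e^{-z}\big)dz .$$
Multiply by $\sqrt{4\pi}\,t^{3/2}e^{t/4}$ and let $t\to\infty$. As $t(1-e^{-zw/t})\le zw$ and $U_k'\le f_p$, dominated convergence applies, uniformly in $k$. The limit is
$$\int_0^\infty U_k'(w)\,we^{-w/2}dw\int_0^\infty ze^{z/2}\big(\mathbf 1_{\{z\le\bar x\}}-e^{-z}\big)dz .$$
The first factor is at least its positive value at $k=2$. The second equals $(2\bar x-4)e^{\bar x/2}<0$. Since $R_tU_k$ is non-decreasing, (4.1) follows.

*Step 2: the values $k=0$ and $k=2$.* We have $U_0'(0)=0$, and $U_0''-U_0'$ equals $1-x$ or $2-x^2$. This is decreasing, so by Dynkin's formula $R_tU_0-U_0$ is non-increasing. It is therefore at most $R_tU_0(0)\le R_\infty U_0$. Thus $\Psi_0\le0$.

For $k=2$, reflection only increases the process, so $R_2U_2(2)\ge\mathbb E\,U_2(2+2(\zeta-1))$ with $\zeta$ standard normal. With $\varphi$ and $\Phi$ the normal density and distribution function,
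$$\mathbb E(\zeta-1)_+^2=2\Phi(-1)-\varphi(1)>0.075,\qquad \mathbb E(\zeta-1)_+^3=3\varphi(1)-4\Phi(-1)>0.091 .$$
For $p=1$ we have $U_2(2+s)=s^2/2$ for $s\ge0$, so
$$R_2U_2(2)>0.15>e^{-2}=R_\infty U_2 .$$
For $p=2$ we have $U_2(2+s)=3s^2+s^3/3$, so
$$R_2U_2(2)>12\cdot0.075+\tfrac83\cdot0.091>1.14>8e^{-2}=R_\infty U_2 .$$
In both cases $\Psi_2(2,2)>0$. By continuity,
$$k_0:=\inf\{k\in[0,2]:\max_{\mathcal R}\Psi_k>0\}<2\qquad\text{and}\qquad\Psi_{k_0}\le0\ \text{ on }\mathcal R .$$

*Step 3: a gap to the right of $k_0$.* We claim that $\Psi_{k_0}(x,t)<0$ for $x\le k_0$ and $t<\infty$. This is clear for $t=0$. For $t>0$, (4.2) shows that $(R_tU_{k_0})'>0$ on $(0,\infty)$.

If $k_0=0$, it follows that $R_tU_0(0)<R_\infty U_0$, as claimed. If $k_0>0$, then $U_{k_0}'=0$ on $[0,k_0]$. So $\Psi_{k_0}(\cdot,t)$ is strictly increasing on an interval extending beyond $k_0$, and the claim follows from $\Psi_{k_0}\le0$.

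Fix $\bar x\in(k_0,2)$, and take $t_0$ from (4.1). By compactness there is an $x_1\in(k_0,\bar x)$ such that $\Psi_k<0$ on $[0,x_1]\times[0,t_0]$ for all $k\in[k_0,x_1]$. Together with (4.1), this proves statement 1 for all these $k$. It also shows that
$$\Psi_{k_0}<0\quad\text{on }(k_0,x_1]\times[0,\infty].$$

*Step 4: the choice of $\chi$ and $k$.* Take a non-zero continuous $\chi_0\ge0$ with compact support in $(k_0,x_1)$. At each zero $(x,t)$ of $\Psi_{k_0}$ we have $\chi_0(x)=0$ and $t>0$. Hence $\chi_0(x)-R_t\chi_0(x)<0$ there. By compactness, a sufficiently small positive multiple $\chi$ of $\chi_0$ satisfies
$$\Psi_{k_0}+\chi-R_t\chi<0\quad\text{on all of }\mathcal R .$$
So statement 2 holds for all $k$ near $k_0$. By the definition of $k_0$, there is such a $k\in(k_0,x_1)$ for which $\Psi_k$ is positive at some point $(x_2,t_1)$. Statement 1 gives $x_2>x_1$. Finally $0<t_1<\infty$, because $\Psi_k\le0$ at $t=0$ and at $t=\infty$. ∎

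### 4.2 The queue

Take the objects of Proposition 4.1. For $n\in\mathbb N$ set
$$\lambda=n^2,\qquad\mu=n^2+n,\qquad h(i)=(i/n)^p,\qquad\theta=f_p(k)/n .$$
Then $\mathbb EY=n$, $g_\mu\le3$ and $\delta(i)=f_p(i/n)/n$. Define
$$u_n(i)=\sum_{j\le i}(\delta(j)-\theta)^+ .$$
For $i>4n$,
$$Qu_n(i)=g_\mu-(i/n)^p+f_p(k)<0.\tag{4.3}$$

**Lemma 4.1.** As $n\to\infty$, $P_tu_n(i)-R_tU_k(i/n)\to0$ uniformly in $i\le4n$ and $t\in[0,\infty]$. The same holds with $\chi(\cdot/n)$ and $\chi$ in place of $u_n$ and $U_k$.

*Proof.* It suffices to consider sequences with $i_n/n\to x$ and $t_n\to t\in[0,\infty]$.

Suppose $t<\infty$. By the functional central limit theorem, $A(\cdot)/n$ converges to Brownian motion with drift $-1$ and variance $2$. By continuity of the reflection map [15], $X(t_n)/n$ converges in law to the reflected motion at time $t$.

Suppose $t=\infty$, and couple the queue with a stationary copy. The two have merged once the larger has emptied, which takes expected time at most $(i_n+\mathbb EY)/n\le5$. So $X(t_n)/n$ has the same limit law as $Y/n$, which is standard exponential.

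Finally, $u_n(i)-U_k(i/n)\to0$ uniformly for bounded $i/n$, and $u_n(i)=O(1+(i/n)^3)$. Domination by $4n+Y$ gives uniform integrability. ∎

**Theorem 4.1.** Let $h(i)=i$ or $h(i)=i^2$. There exist $\lambda<\mu_1<\mu_2$ and $\beta,c_{\mu_2},c_r>0$ such that:

(a) no policy with a threshold service rule is profitable, even with history dependent delays;

(b) some stationary policy is profitable, and it uses $\mu_1$ exactly on a set $\{0,\dots,i_0\}\cup\{j\}$ with $j>i_0+1$.

*Proof.* We use the model above; multiplying all costs by $n^p$ turns $h$ into $i^p$. Put
$$c_0=R_\infty U_k,\qquad\gamma=\omega e^{-4}/12,\qquad c_r=c_0+3\gamma,$$
and let $i_0=\lfloor nk\rfloor$, $j=\lfloor nx_2\rfloor$ and $v=u_n+\frac\omega2\mathbf 1_{[j,\infty)}$.

Note that $\rho^j\to e^{-x_2}\ge e^{-4}$. By Proposition 4.1 and Lemma 4.1, we can fix $n$ so large that $j>i_0+1$ and
$$P_tu_n(i)-u_n(i)\le c_0+\gamma\qquad(i\le nx_1,\ t\ge0),\tag{4.4}$$
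$$P_t\bar u(i)-\bar u(i)\le c_0+\gamma\qquad(i\le4n,\ t\ge0),\quad\text{where }\bar u=u_n-\chi(\cdot/n),\tag{4.5}$$
$$P_{t_1}v(j)-v(j)>c_0+5\gamma,\qquad\mathbb Ev(Y)>c_0+5\gamma.\tag{4.6}$$

We apply Lemma 2.1 three times with $G=0$. The test functions do not depend on $\beta$, $\nu$ or the threshold. Each application works for all sufficiently large $\beta$ and then all sufficiently large $\nu$, with $c_{\mu_2}=\nu\theta$. By (4.3), $Qu$ is bounded above for each test function.

*Thresholds $L>nx_1$.* Take $u=\bar u$. By (4.3), (4.5) and Lemma 2.2, $m\le c_r-2\gamma$ everywhere. At states $i>L$ we have $\nabla u(i)=(\delta(i)-\theta)^+$, so $y(i)\le\theta$. Hence, for the action of the rule in any state,
$$\Gamma\le\sup Qu-2\beta\gamma .$$
This is negative for large $\beta$.

*Thresholds $L\le nx_1$.* Take $u(i)=u_n(i)+\gamma i/n$. The baseline queue started in $i$ has mean at most $i+n$, so the linear term increases $m$ by at most $\gamma$. Thus $m$ is bounded, by (4.3) and Lemma 2.2.

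For $i\le L$, (4.4) gives $m(i)\le c_r-\gamma$. So $\Gamma(i,\mu_1)\le\sup Qu-\beta\gamma$, which is negative for large $\beta$. In every state $y-\theta\le-\min\{\gamma/n,\theta\}$, so
$$\Gamma(i,\mu_2)\le\sup Qu+\beta\sup m-\nu\min\{\gamma/n,\theta\}.$$
This is negative for large $\nu$. Lemma 2.1(a) now proves (a).

*A profitable policy.* Let $\mathcal S=\{0,\dots,i_0\}\cup\{j\}$. Outside $\mathcal S$, use $\mu_2$ and delay zero. On $\mathcal S$ use $\mu_1$, with delay $t_1$ at $j$ and delay $T$ at $i\le i_0$. Take $u=v-\varepsilon u_n$.

Since $v=0$ on $\{0,\dots,i_0\}$, (4.6) allows us to choose $T$ large and then $\varepsilon>0$ small so that $m^\phi\ge c_r+\gamma$ on $\mathcal S$. On this finite set, the function $\Gamma$ of Lemma 2.1(b) is at least $Qu+\beta\gamma$, which exceeds $1$ for large $\beta$.

Outside $\mathcal S$ it equals
$$Qu(i)+\nu\varepsilon(\delta(i)-\theta)-\beta c_r .$$
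There $\delta(i)-\theta$ is at least a positive constant times $1+h(i)$, while $|Qu(i)|=O(1+h(i))$. So this too exceeds $1$ for large $\nu$. Lemma 2.1(b) gives
$$g_\mu-g^\phi\ge\frac1{1+\beta\max\{T,t_1\}}>0 .\qquad∎$$

## 5 Arbitrarily many switches

Now fix any $0<\lambda<\mu$ and $r\ge1$. We use a holding cost that is zero at first and then has $r$ very steep kinks. A vacation should end before any kink is likely to be felt. We place the kinks so that the longest safe vacation, as a function of the queue length, touches a straight line at $r+1$ points and lies below it in between.

Write $K(i,t)=\int_0^tP_sh(i)\,ds$. For a sequence of holding costs indexed by $n$, call a pair $(x,t)$ *late* if, for all large $n$,
$$K(i,s)\ge2s\qquad\text{for all } i\ge\lfloor nx\rfloor\text{ and } s\ge nt .$$

**Proposition 5.1.** There are $\sigma,\xi,\varepsilon_0>0$ and piecewise linear holding costs $h=h_n$ satisfying Assumption 1.1 with the following properties. Put $T(x)=1-\sigma x$, $x_j=j\xi/r$ and $x_j'=(x_{j-1}+x_j)/2$. Then $\xi<(\mu-\lambda)T(\xi)$, and:

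1. $K(\lfloor nx_j\rfloor,n(T(x_j)-\varepsilon))\to0$ for $0\le j\le r$ and all small $\varepsilon>0$;
2. $(x,T(x)+\varepsilon)$ is late for all $x\in[0,\xi]$ and $\varepsilon>0$;
3. $(x_j',T(x_j')-\varepsilon_0)$ is late for $1\le j\le r$;
4. $g_\mu$ grows at least exponentially in $n$.

*Proof.* Let $\Lambda(\alpha)=\lambda(e^\alpha-1)+\mu(e^{-\alpha}-1)$ be the cumulant function of $A(1)$. Let $\Lambda^*$ be its Legendre transform, and let $\alpha(v)=(\Lambda')^{-1}(v)$. For $v>\mu-\lambda$ we have $\alpha(v)>\log(1/\rho)$, and hence $\Lambda(\alpha(v))>0$. Put
$$J_z(x,t)=t\,\Lambda^*\big((z-x)/t\big).$$
Then $\partial_xJ_z=-\alpha$ and $\partial_tJ_z=-\Lambda(\alpha)$, where $\alpha=\alpha((z-x)/t)$.

Fix $v_*>\mu-\lambda$, and put $\alpha_*=\alpha(v_*)$ and $\sigma=\alpha_*/\Lambda(\alpha_*)$. Strict convexity gives $\sigma v_*>1$. Let $z(x)=x+v_*T(x)$. Choose $\xi$ so small that, for all $x,x'\in[0,\xi]$,
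$$z(x')>1/\sigma,\qquad z(x')-x>(\mu-\lambda)T(x)>x .$$

For $z=z(x')$, the speed $(z-x)/T(x)$ increases strictly in $x$ and equals $v_*$ at $x=x'$. The derivative of $J_z(x,T(x))$ is $\sigma\Lambda(\alpha)-\alpha$, which has the sign of $\alpha-\alpha_*$. So $J_z(x,T(x))$ decreases strictly up to $x'$ and increases strictly afterwards.

Let $x'$ run through $[x_{l-1},x_l]$. The intermediate value theorem gives $z_l$ and $a_l$ such that $J_{z_l}(x,T(x))$ equals $a_l$ at $x_{l-1}$ and $x_l$, is smaller in between, and is larger on the rest of $[0,\xi]$. Define
$$h(i)=\sum_{l=1}^re^{na_l}(i-nz_l)^+ .$$

If $\alpha>0$ and $\Lambda(\alpha)>0$, then $f(i)=e^{\alpha i}+\mu/\Lambda(\alpha)$ satisfies $Qf\le\Lambda(\alpha)f$. Hence $P_sf\le e^{s\Lambda(\alpha)}f$. Apply this to the $l$-th term of $h$, with $\alpha=\alpha((z_l-x_j)/T(x_j))$. Its contribution to the quantity in statement 1 is at most a constant times
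$$\exp\big\{n\big[a_l-J_{z_l}(x_j,T(x_j))-\varepsilon\Lambda(\alpha)\big]\big\}\le e^{-n\varepsilon\Lambda(\alpha)}.$$
This proves statement 1.

Next suppose that $J_{z_l}(x,t)<a_l$ for some $l$. By (2.1),
$$P_sh(\lfloor nx\rfloor)\ge e^{na_l}\,\mathbb P\big(A(s)\ge n(z_l-x)+2\big).$$
By Cramér's theorem [5], this is exponentially large for $s\in[nt-1,nt]$. Hence $K(\lfloor nx\rfloor,nt)$ is exponentially large too.

Since $\partial_tJ<0$, the supposition holds at $(x,T(x)+\varepsilon)$ for each $x\in[0,\xi]$ and all small $\varepsilon>0$. By continuity, it also holds at all the points $(x_j',T(x_j')-\varepsilon_0)$ for some $\varepsilon_0>0$.

Taking $x=0$, and using that $P_sh(0)$ increases to $g_\mu$, we find that $P_{2n}h(0)$ and $g_\mu$ are exponentially large. This proves statement 4. It also gives $K(i,s)\ge\frac s2P_{2n}h(0)\ge2s$ for all $i$ and all $s\ge4n$. For $nt\le s\le4n$, the required bound follows because $K$ is non-decreasing in both arguments. This proves statements 2 and 3. ∎

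Recall that $c_r^*$ is the largest expected total saving from one free control period started in distribution $\pi_\mu$ [9, Definition 2.1].

**Theorem 5.1.** Let $0<\lambda<\mu_1$ and $r\ge1$. There exist a piecewise linear $h$ satisfying Assumption 1.1, parameters $\mu_2,\beta,c_{\mu_2},c_r$ with $c_r<c_r^*$, and queue lengths $k_1<\dots<k_{2r}$ with the following property. A stationary optimal policy exists, and every optimal policy that has a service rule uses $\mu_2$ at $k_1,k_3,\dots,k_{2r-1}$ and $\mu_1$ at $k_2,k_4,\dots,k_{2r}$.

*Proof.* Take the holding costs of Proposition 5.1, and put $c_r=n$ and $\theta=\sigma+\varepsilon_0/(2\xi)$. Write $i_j=\lfloor nx_j\rfloor$ and $i_j'=\lfloor nx_j'\rfloor$. We use the solution of Proposition 3.1, for which $V(0)=0$ and $V\ge0$. Put
$$W(i)=V(i)+F(i)=n+\inf_{t\ge0}\{K(i,t)-gt+P_tV(i)\}.\tag{5.1}$$

*Step 1: the choice of $\beta$ and $\nu$.* We have $0\le g\le g_\mu$, since $g$ is the cost of a policy when $G>0$. So by (3.2),
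$$|b(i)|\le B(i):=g_\mu+h(i)+\mu\delta(i)+\lambda\delta(i+1).$$
The function $B\in\mathcal F$ does not depend on $\beta$ or $\nu$. Given $n$, take $\beta\ge\max_{i\le n\xi}B(i)$. Then (3.1) gives, for $i\le n\xi$,
$$F(i)\ge-1,\qquad\text{and}\qquad F(i)\le1\ \text{ if }\eta=0\text{ and }y(i)\le\theta.\tag{5.2}$$
It also gives $y\le\theta+(\beta n+B)/\nu$ everywhere. We can therefore take $\nu\ge\lambda+\mu+\beta$ so large that, for $k\le i\le n\xi$ and $t\ge0$,
$$V(i)-V(k)\le\theta(i-k)+1,\qquad P_tV(i)\le\theta\,\mathbb E_iX(t)+1.\tag{5.3}$$
Here $\mathbb E_i$ refers to the baseline queue. Set $c_{\mu_2}=\nu\theta$, and let $n\to\infty$.

*Step 2: estimates for $W$.* Take $t=n(T(x_j)-\varepsilon)$ in (5.1), with $\varepsilon>0$ small. Since $x_j<(\mu-\lambda)(T(x_j)-\varepsilon)$, (2.1) gives $\mathbb E_{i_j}X(t)=o(n)$. By (5.3) and Proposition 5.1,
$$W(i_j)\le n-gn(T(x_j)-\varepsilon)+o(n).$$
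As $W(0)=F(0)\ge-1$, the case $j=0$ yields $g\le1+o(1)$. For large $n$ we therefore have $g\le2<g_\mu$, so $G>0$ and $\eta=0$. By the proof of Theorem 3.1, a stationary optimal policy exists and has cost $g$.

If $(x,t)$ is late, then (5.1) and $g\le2$ give $W(i)\ge n-gnt$ for all $i\ge\lfloor nx\rfloor$. Since $W(0)\le1$ by (5.2), the late pairs $(0,1+\varepsilon)$ show that $g\to1$. Applying statement 2 of Proposition 5.1 on finer and finer finite grids, and then statement 3, we obtain
$$W(i)\ge\sigma i-o(n)\ \text{ uniformly in }i\le n\xi,$$
$$W(i_j)\le\sigma i_j+o(n),\qquad W(i_j')\ge\sigma i_j'+\varepsilon_0n-o(n).$$

*Step 3: the switches.* For $i\le n\xi$, let $k\le i$ be the last state with $y(k)\le\theta$. It exists because $y(0)=0$. By (5.2) and $\theta>\sigma$,
$$V(i)\ge W(k)-1+\theta(i-k)\ge\sigma i-o(n).$$
Also $V(i_j)\le W(i_j)+1\le\sigma i_j+o(n)$. Consequently, for large $n$,
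$$V(i_j)-V(i_j')\le\sigma(i_j-i_j')+o(n)<\theta(i_j-i_j').$$
So $y(k_{2j})<\theta$ for some $k_{2j}\in(i_j',i_j]$.

On the other hand, (5.3) gives
$$V(i_j')\le V(i_{j-1})+\theta(i_j'-i_{j-1})+1\le\sigma i_j'+\tfrac12\varepsilon_0n+o(n).$$
Thus $F(i_j')=W(i_j')-V(i_j')>1$ for large $n$. By (5.2), $y(k_{2j-1})>\theta$ for $k_{2j-1}=i_j'$. Fix such an $n$.

*Step 4: these actions are necessary.* Suppose that an optimal policy has a service rule that takes the other action at one of these states, say $i$. Then $\Gamma\le0$ everywhere and $\Gamma(i,\phi_c(i))<0$. By Lemma 2.1(a), the long-run expected fraction of time with $X=i$ and $S=1$ is zero.

From any state $k$ with a working sensor, there is a fixed positive probability of being in $i$ with a working sensor one time unit later. So the corresponding fraction is zero for every $k$. By the $L^2$ bound of Section 2,
$$\frac1t\,\mathbb E\int_0^tS(s)\,|f(X(s))|\,ds\to0\qquad\text{for all }f\in\mathcal F .$$
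Lemma 2.1(a) with the test pair $(0,0)$ now gives $g^\phi\ge g_\mu>g$, a contradiction.

*Step 5: $c_r<c_r^*$.* Consider one control period in which $\mu_2$ is used only in state $1$. By Dynkin's formula for $H$, it saves $\nu(\delta(1)-\theta)$ times the expected time spent in state $1$ during control. Starting from $\pi_\mu$, that time is at least $\pi_\mu(1)/(\lambda+\mu_2+\beta)$. Since $\delta(1)=g_\mu/\lambda$ and $\nu\ge\lambda+\mu+\beta$,
$$c_r^*\ge\tfrac12\pi_\mu(1)\,(g_\mu/\lambda-\theta).$$
This exceeds $c_r=n$ for large $n$. ∎

## 6 Scope of the results

The condition $\beta c_r\le h(1)$ holds for all instances of Cases 1 and 2 with $\mu=\mu_1$ in the computations of [9]. By Theorem 3.1, a threshold service rule is optimal there, although its threshold need not be that of the no-repair model. The instances of Case 3 do not satisfy the condition.

The examples of Theorems 4.1 and 5.1 come from limit arguments with a short-lived sensor and a much faster second rate. We have not made their parameters explicit, and we do not claim that the loss from using a threshold is large relative to $g_\mu$. Two questions remain open here: whether a service threshold is always optimal when the baseline is $\mu_2$, and whether the positive delays in Theorem 3.1 can be chosen non-increasing in the queue length.
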